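# Gaussian Mode Finding to High Precision: W[1]-Hardness and Tight Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian kernel density estimate is a sum of $n$ Gaussian bumps of equal width, and its mode is its highest point. We determine the cost of finding a point whose height is optimal to $b$ bits. The problem is W[1]-hard when parameterized by the dimension, so it has no algorithm polynomial in the input length and $b$ unless FPT = W[1]. For $b=n$, it requires time $n^{\Omega(\log n)}$ under the Exponential Time Hypothesis, and we give a deterministic algorithm with a matching running time in every dimension. More generally, under the randomized form of the hypothesis, the randomized complexity is $b^{\Theta(\log n)}$ throughout the range $\log n\le b\le n$. The lower bounds rest on a Gaussian mixture with only $2^{O(k)}b^{O(1)}$ components whose top is flat, to $b$ bits, along a $k$-dimensional torus. We also derive hardness for nonparametric maximum likelihood estimation of Gaussian location mixtures from weighted data.

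## 1 Introduction

**Kernel density estimates and their modes.** The Gaussian kernel density estimate (KDE) of points $a_1,\dots,a_n\in\mathbb R^d$ is, up to scaling, the function $f(x)=\sum_i e^{-\|x-a_i\|^2/2}$. Maximizing it is a basic step in density-based clustering and object tracking. The usual method is the mean-shift iteration [4], which can stop at a local maximum.

**Why count bits of precision?** A continuous optimization problem is normally called polynomial-time solvable when $b$ bits of its optimum can be obtained in time polynomial in $b$ and the input length. This is also the guarantee that the ellipsoid method requires of a subroutine [5]. One might expect precision to be cheap for mode finding, since local methods converge quickly near a nondegenerate maximum. We show that the number of bits governs the exponent of the running time.

**Context.** Lee, Li, Musco, Phillips and Tai [8] find a point of height at least $(1-\varepsilon)\max f$ in time $n\,(\log(dn/\varepsilon))^{O(d)}$. For high dimension they use random projections, obtaining a bound that is quasi-polynomial in $n$ but exponential in $1/\varepsilon^2$. Luo, Musco and Widdershoven [10] extend this approach to other kernels. They also observe that work of Shenmaier [14] gives time $d\,n^{O(\log n)}$ for constant $\varepsilon$. None of these bounds is subexponential when both $d$ and $b=\log_2(1/\varepsilon)$ grow linearly with $n$.

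On the negative side, [10] proves NP-hardness for the box kernel at $\varepsilon=1/n$, by a reduction from Clique. It leaves open the problem of proving a lower bound, or finding a polynomial-time algorithm, for the Gaussian kernel.

**Our contributions.** We settle this problem for all precisions from $\varepsilon=1/n$ to $\varepsilon=2^{-n}$.

- We reduce the search for a $k$-clique to mode finding in dimension $2k+1$, with a number of points that is $2^{O(k)}$ times a polynomial in the size of the graph. Mode finding is therefore W[1]-hard in the dimension. Under the Exponential Time Hypothesis (ETH), the exponent $O(d)$ of [8] is optimal, and $b$ bits cannot be obtained in time $b^{o(\log n)}$.

- We give a deterministic algorithm with running time $(n+b)^{O(\log n)}$ and a randomized one with running time $(b+\log n)^{O(\log n)}$, both up to a polynomial factor in the input length. So the NP-hardness of the box kernel has no Gaussian counterpart, even at exponentially small error, unless NP has quasi-polynomial algorithms.

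- We transfer the hardness to the nonparametric maximum likelihood estimator (NPMLE) for weighted data, although that estimator is defined by a convex program.

**Organization of the paper.** Sections 2 and 3 fix the notation and the problems. Section 4 contains the reduction, and Section 5 the algorithms. Section 6 treats the NPMLE. Section 7 summarizes the bounds and lists open questions.

## 2 Definitions

**Basics.** A *mixture* is a function
$$f(x)=\sum_{i=1}^n w_i\,e^{-\|x-a_i\|^2/2},\qquad w_i>0,\quad a_i\in\mathbb R^d,\quad n\ge2 .$$
It is a *KDE* if all weights equal 1. We write $f^*=\max_x f(x)$. Other bandwidths reduce to this one by scaling. Constants hidden by asymptotic notation are absolute.

**Complexity assumptions.** In *Multicolored Clique*, the vertices of a graph are split into $k\ge2$ parts of size $N\ge2$. The question is whether some clique meets every part. This problem is W[1]-hard in $k$, and under ETH it cannot be solved in time $g(k)N^{o(k)}$ for any computable $g$. ETH also excludes time $2^{o(m)}$ for 3-coloring graphs with $m$ vertices. See [3, Chapters 13 and 14] for these facts. *Randomized ETH* is the same hypothesis for bounded-error algorithms.

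**Measures as functions.** We identify a finite signed measure $\sigma$ of bounded support with the function
$$\sigma(x)=\int e^{\langle a,x\rangle}\,d\sigma(a).$$
The unit mass at $a$ is then $\phi_a(x)=e^{\langle a,x\rangle}$, the constant 1 is $\phi_0$, and multiplication of functions is convolution of measures. We write $\|\sigma\|$ for the total variation norm. We write $\sigma\succeq\sigma'$ when the *measure* $\sigma-\sigma'$ is nonnegative.

A point of $\mathbb R^{2k}$ is written $x=(x_1,\dots,x_k)$, where $x_j\in\mathbb R^2$ lies in the $j$th *plane*. Let
$$\mathbb T^k=\{x:\|x_1\|=\dots=\|x_k\|=1\},\qquad \Delta(x)=\min\{\operatorname{dist}(x,\mathbb T^k),1\}.$$
We write $\sigma\equiv\sigma'$ if $\sigma-\sigma'$ and its gradient vanish on $\mathbb T^k$. For functions of a single plane, this refers to the unit circle. The relation respects sums and products. If two functions vanish on $\mathbb T^k$, their product is $\equiv0$.

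Put $E_\lambda(x)=e^{-\lambda(\|x\|^2-k)/2}$, which equals 1 on $\mathbb T^k$. Completing the square gives
$$E_\lambda(x)\phi_a(x)=e^{\lambda k/2+\|a\|^2/(2\lambda)}\;e^{-\|\sqrt\lambda\,x-a/\sqrt\lambda\|^2/2}.\tag{1}$$
So if $\sigma\succeq0$ has finite support, $E_\lambda\sigma$ is a mixture in the variable $\sqrt\lambda\,x$. Differentiating (1) gives the following bound.

**Proposition 1.** *Let $\lambda\in[1/4,1]$, and let $\sigma$ be supported in $\{\|a\|^2\le16k\}$. Then $E_\lambda\sigma$, its gradient, its Hessian, and the $\lambda$-derivatives of all three are bounded on $\mathbb R^{2k}$ by $2^{O(k)}\|\sigma\|$.*

**Measures on circles.** Let $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)$. We denote by $[R,\rho]$ the measure $\rho(\alpha)\,d\alpha/2\pi$ on the circle $\{R\,\mathbf e(\alpha)\}$. A measure $\sigma$ on this circle, with Fourier coefficients $\hat\sigma(\nu)=\int e^{-\mathrm i\nu\alpha}d\sigma$, satisfies
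$$\sigma(r\,\mathbf e(\theta))=\sum_{\nu\in\mathbb Z}\hat\sigma(\nu)\,I_{|\nu|}(Rr)\,e^{\mathrm i\nu\theta},\qquad I_\nu(z)=\sum_{m\ge0}\frac{(z/2)^{2m+\nu}}{m!\,(m+\nu)!}.\tag{2}$$
In particular, the mean of $\phi_a$ over the unit circle is $I_0(\|a\|)\ge1$. Hence a nonnegative planar measure whose function equals 1 on the unit circle has norm at most 1.

## 3 Problems

In both problems below, $L$ denotes the length of the input, including the unary number $b$.

> **PROBLEM:** Mode
>
> **INPUT:** A mixture $f$ with rational centers and weights, and an integer $b\ge2$ in unary
>
> **OUTPUT:** A rational point $x$ with $f(x)\ge(1-2^{-b})f^*$

Our algorithms accept arbitrary mixtures. Our lower bounds hold for KDEs, and already for approximating the number $f^*$.

The NPMLE [7] fits a Gaussian location mixture with an unrestricted mixing distribution $\pi$. For observations $a_i$ with relative frequencies $\alpha_i$, its optimal log-likelihood is, up to an additive constant,
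$$\mathcal L(\alpha)=\sup_\pi\sum_i\alpha_i\ln\int e^{-\|x-a_i\|^2/2}\,d\pi(x).$$

> **PROBLEM:** Mixture Likelihood
>
> **INPUT:** Points $a_1,\dots,a_n\in\mathbb Q^d$, a rational probability vector $\alpha$ in binary, and $b$ in unary
>
> **OUTPUT:** A number within $2^{-b}$ of $\mathcal L(\alpha)$

## 4 Hardness of Mode Finding

**Theorem 1.** *From an instance of Multicolored Clique one can compute, deterministically and in time $2^{O(k)}N^{O(1)}$, a KDE $f$ on distinct points of $\mathbb Q^{2k+1}$, an integer $b=O(k+N\log N)$, and a rational $\tau>0$ such that:*

1. *if there is a multicolored clique, then $f^*\ge(1+2^{-b})\tau$;*
2. *otherwise, $f^*\le(1-2^{-b})\tau$.*

The idea is to represent the vertex chosen in part $j$ by an angle in plane $j$, and to count the chosen edges with a trigonometric polynomial. Gaussian smoothing damps high frequencies, so we can only insert this polynomial with an exponentially small amplitude. It must therefore sit on a background that is almost exactly constant on $\mathbb T^k$ and smaller elsewhere.

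A product of $k$ fine regular polygons gives such a background. However, it has $N^{\Omega(k)}$ centers, which is as expensive as searching for the clique. Most of the proof goes into building a sparse substitute with nonnegative weights.

### 4.1 One plane

We first move measures to larger circles without changing their value or gradient on the unit circle. This is a first-order version of classical balayage.

**Lemma 1.** *Let $1\le R<R'<R''\le4$, and let $\sigma$ be a signed measure on the circle of radius $R$. Then $\sigma\equiv[R',\rho']+[R'',\rho'']$ for real densities satisfying*
$$|\hat\rho'(\nu)|,\ |\hat\rho''(\nu)|\le\frac{O(1)}{R''-R'}\,(R/R')^{|\nu|}\,|\hat\sigma(\nu)|.$$

*Proof.* Fix $\nu\ge0$ and put $D_\nu(z)=zI_\nu'(z)/I_\nu(z)$. Normalize the terms of the series for $I_\nu(z)$ to obtain the distribution of a random index $X$. Then
$$D_\nu(z)=\nu+2\,\mathbb EX,\qquad zD_\nu'(z)=4\operatorname{Var}X.$$

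Let $z\in[1,4]$. The ratio of term 1 to term 0 is $z^2/(4(\nu+1))$. For every $m\ge1$, the ratio of term $m$ to term 0 is at most $4^m/(m!\,(\nu+1))$. Since
$$\Pr[X=0]\Pr[X=1]\le\operatorname{Var}X\le\mathbb EX^2,$$
we get $D_\nu'(z)=\Theta(1/(\nu+1))$, uniformly on $[1,4]$.

It follows that $D_\nu(R)=\beta'D_\nu(R')+\beta''D_\nu(R'')$ for numbers with $\beta'+\beta''=1$ and $|\beta'|,|\beta''|=O(1/(R''-R'))$. Define
$$\hat\rho'(\pm\nu)=\beta'\frac{I_\nu(R)}{I_\nu(R')}\hat\sigma(\pm\nu),\qquad \hat\rho''(\pm\nu)=\beta''\frac{I_\nu(R)}{I_\nu(R'')}\hat\sigma(\pm\nu).$$
By (2), the values and the radial derivatives agree at $r=1$, frequency by frequency. The stated bound holds because $I_\nu(z)/z^\nu$ is increasing. ∎

Next we build a circle of exact global maxima from atoms whose weights decay quickly. Discrete measures that imitate rotation-invariant ones in this way go back to Wolff [17], in the setting of Cauchy transforms.

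**Lemma 2.** *There are constants $\lambda_0\in[1/3,1/2]$ and $c_0\in(0,1)$, and a measure $u=\sum_{s\ge1}c_s\phi_{a_s}$ with $c_s>0$ and $1\le\|a_s\|\le2$, such that:*

*(a) $u(y)=1$ and $\nabla u(y)=\lambda_0y$ whenever $\|y\|=1$;*

*(b) $e^{-\lambda_0(\|y\|^2-1)/2}\,u(y)\le1-c_0\min\{(\|y\|-1)^2,1\}$ for all $y\in\mathbb R^2$;*

*(c) $c_s=O(2^{-\Omega(s^{1/4})})$, and $c_s,a_s,\lambda_0$ can be computed to $B$ bits in time $(s+B)^{O(1)}$.*

*Proof.* Choose a small rational $\gamma\in(0,1/2)$, and then a large integer $t\ge1/\gamma$. Put $R_i=2-1/i$ and $t_\ell=t(\ell+1)^3$. Level 0 consists of the circle of radius $R_1=1$. Level $\ell\ge1$ consists of the circles of radii $R_{2\ell}$ and $R_{2\ell+1}$. Let $\pi_\ell$ have constant density $\gamma^\ell$ on each circle of level $\ell$.

We construct measures $\mu_\ell$ on level $\ell$, starting from $\mu_0=\pi_0$. On each of its circles, $\mu_\ell$ will have a density $\rho$ with
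$$\hat\rho(0)=\gamma^\ell,\qquad\sum_{\nu\ne0}|\hat\rho(\nu)|\le\gamma^\ell/2.\tag{3}$$

Given $\mu_\ell$, truncate each density to the frequencies $|\nu|<t_\ell$. The result is positive by (3). Place atoms at $2t_\ell$ equally spaced angles, each with weight equal to the truncated density divided by $2t_\ell$. Call the resulting measure $A_\ell$. On each circle it has mass $\gamma^\ell$. The Fourier coefficients of $\mu_\ell-A_\ell$ on that circle vanish for $|\nu|<t_\ell$, and the others are at most $2\gamma^\ell$ in absolute value.

Use Lemma 1 to move $\mu_\ell-A_\ell$ to level $\ell+1$, and add $\pi_{\ell+1}$ to obtain $\mu_{\ell+1}$. In this application,
$$R''-R'\ge\frac1{6(\ell+1)^2},\qquad \frac R{R'}\le1-\frac1{8(\ell+1)^2}.$$
The moved densities have mean zero, and the absolute values of their Fourier coefficients sum to
$$O\big(\gamma^\ell(\ell+1)^4e^{-t(\ell+1)/8}\big).$$
For large $t$, this is at most $\gamma^{\ell+1}/2$ for every $\ell$. So (3) is maintained.

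We have $\mu_\ell-A_\ell\equiv\mu_{\ell+1}-\pi_{\ell+1}$ and $\|\mu_\ell\|\to0$. Summing over $\ell$ gives $\sum_\ell A_\ell\equiv\sum_\ell\pi_\ell$, and the right side is rotation invariant. Let $u$ be $\sum_\ell A_\ell$ divided by its constant value on the unit circle. Then (a) holds for some $\lambda_0$.

For (b), let $\gamma\to0$. The measures $u$ have uniformly bounded support and converge weakly to $[1,1]/I_0(1)$. Their functions therefore converge in $C^2$ on compact sets, and $\lambda_0\to\lambda_*=I_0'(1)/I_0(1)\approx0.446$. With $r=\|y\|$, the left side of (b) tends to
$$g(r)=e^{-\lambda_*(r^2-1)/2}I_0(r)/I_0(1).$$
The product formula $I_0(r)=\prod_m(1+r^2/j_m^2)$, where the $j_m$ are the positive zeros of the Bessel function $J_0$, gives
$$(\ln g)'(r)=r\Big(\sum_m\frac2{r^2+j_m^2}-\lambda_*\Big).$$
The expression in parentheses vanishes at $r=1$ and has negative derivative for $r>0$. Thus $g(r)<1$ for $r\neq1$, and $g''(1)<0$.

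Now fix $\gamma$ small enough. In a fixed thin annulus around the unit circle, the second radial derivative of the left side of (b) is below a negative constant, so (b) follows there from (a). For large $r$, the left side is at most $e^{2r-(r^2-1)/6}\le1/2$. On the remaining compact region it is bounded away from 1, by uniform convergence.

For (c), list the atoms level by level. The first $\ell$ levels contain $O(\ell^4)$ atoms, and level $\ell$ has mass $O(\gamma^\ell)$. This gives the decay. The weights of level $\ell$ depend only on frequencies below $t_\ell$. They result from $O(\ell+1)$ successive linear maps of polynomial size, whose entries are polynomially bounded and computable from the series in (2). Arithmetic with $B+(\ell+2)^{O(1)}$ bits therefore suffices. The normalizing constant and $\lambda_0$ are given by geometrically convergent series. ∎

### 4.2 Many planes

Write $u_j=u(x_j)$ and $U=u_1\cdots u_k$. Lemma 2(b) gives
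$$E_{\lambda_0}U\le e^{-c_0\Delta^2}\le1-\tfrac{c_0}2\Delta^2,\tag{4}$$
with equality on $\mathbb T^k$. For a word $\omega=(s_1,\dots,s_l)$ of positive integers with $l\le k$, put
$$c_\omega=\prod_{j\le l}c_{s_j},\qquad\phi_\omega(x)=\prod_{j\le l}\phi_{a_{s_j}}(x_j).$$

We will expand $U$ one plane at a time. When the product of the letters of a word becomes too large, we stop and replace the remaining factors by their linearization. This preserves the value and gradient on $\mathbb T^k$, but it can put a negative weight on $\phi_\omega$. The next lemma trades that negative weight for a negative multiple of a fixed rotation-invariant measure, which is easy to cancel. Let
$$h=\frac{[3,1]+[4,1]}{I_0(3)+I_0(4)},\qquad h_j=h(x_j),$$
so that $h=1$ on the unit circle.

**Lemma 3.** *There is a constant $p\in(0,1)$ such that every word $\omega$ of length $1\le l\le k$ has a signed measure $\Gamma_\omega$ with*
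$$\Gamma_\omega\equiv0,\qquad\|\Gamma_\omega\|\le6,\qquad\Gamma_\omega\succeq(p/2)^l\phi_\omega-\sum_{i\le k}h_i.$$

*Proof.* Let $1\le\|a\|\le2$. Lemma 1 gives $\phi_a\equiv[3,\rho']+[4,\rho'']$, with Fourier coefficients $O((2/3)^{|\nu|})$. These densities are uniformly bounded. So for a small rational constant $p$, the measure
$$v_a=p\,\phi_a+h-p\,[3,\rho']-p\,[4,\rho'']$$
satisfies $v_a\succeq p\,\phi_a$. Also $v_a\equiv h$, so $v_a=1$ on the unit circle and $\|v_a\|\le1$.

Put $v_j=v_{a_{s_j}}(x_j)$ and $Y_j=\prod_{i\le j}p\,\phi_{a_{s_i}}(x_i)$, with $Y_0=1$. Define
$$\Gamma_\omega=\sum_{i\le l}2^{-i}(v_i-h_i)+\sum_{j<i\le l}2^{-i}\,Y_{j-1}(v_j-1)(v_i-1).\tag{5}$$
Every summand is $\equiv0$, and the norm is at most $2+4\sum_i(i-1)2^{-i}\le6$.

Since $Y_{j-1}v_j\succeq Y_j$, we have
$$Y_{j-1}(v_j-1)(v_i-1)\succeq(Y_j-Y_{j-1})v_i-Y_{j-1}v_j.$$
The first term on the right telescopes in $j$. Hence the double sum in (5) dominates
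$$\sum_{i\le l}2^{-i}(Y_{i-1}-1)v_i-\sum_{j\le l}(2^{-j}-2^{-l})Y_{j-1}v_j\;=\;2^{-l}\sum_{j\le l}Y_{j-1}v_j-\sum_{i\le l}2^{-i}v_i.$$
Adding the first sum of (5) gives $\Gamma_\omega\succeq2^{-l}Y_l-\sum_ih_i$, and $Y_l=p^l\phi_\omega$. ∎

We can now define the background. Let $\eta=2^{-Ck}$ for a large integer constant $C$. By Lemma 2(c), there is an integer constant $Z\ge\sum_s s\,c_s$. Put
$$\Lambda=\lceil k^2(2Z/p)^k/\eta\rceil=2^{O(k)}.$$
Let $\mathcal H$ be the set of words of length at most $k$, including the empty word, whose letters have product at most $\Lambda$. This is the hyperbolic cross familiar from sparse grids [15]. Let $\mathcal W$ be the set of words of length at most $k$ that are not in $\mathcal H$ but whose proper prefixes all are.

Since $\sum_ss^{-2}<2$, summing over all words of length at most $k$ gives
$$|\mathcal H|\le\sum_\omega\Big(\frac\Lambda{\prod_js_j}\Big)^2\le(k+1)2^k\Lambda^2=2^{O(k)}.$$
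Similarly, $\sum_{\omega\in\mathcal W}c_\omega\le\Lambda^{-1}\sum_{\omega\in\mathcal W}c_\omega\prod_js_j\le kZ^k/\Lambda$, and so
$$k(2/p)^k\sum_{\omega\in\mathcal W}c_\omega\le\eta.\tag{6}$$

Every word of length $k$ either lies in $\mathcal H$ or has exactly one prefix in $\mathcal W$. Therefore
$$U=\sum_{\omega\in\mathcal H,\,|\omega|=k}c_\omega\phi_\omega+\sum_{\omega\in\mathcal W}c_\omega\phi_\omega\prod_{i>|\omega|}u_i.$$
With $Q=\sum_ih_i+\sum_{i<j}h_ih_j$, the background is
$$G=\sum_{\omega\in\mathcal H,\,|\omega|=k}c_\omega\phi_\omega+\sum_{\omega\in\mathcal W}c_\omega\Big[\phi_\omega\Big(1+\sum_{i>|\omega|}(u_i-1)\Big)+k(2/p)^k\,\Gamma_\omega\Big]+\eta Q.\tag{7}$$

**Lemma 4.** *If $C$ is large enough, then:*

*(a) $G\succeq\eta\sum_{i<j}h_ih_j$. This remains true if words are deleted from $\mathcal W$ and atoms are deleted from the $u_i$ in (7).*

*(b) For some $\kappa\in[1,2]$ and $\lambda\in[1/4,1]$, we have $E_\lambda G\le\kappa-\frac{c_0}4\Delta^2$ everywhere, with equality on $\mathbb T^k$.*

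*Proof.* Because $u_i\succeq0$, the first term in the brackets of (7) dominates $-k\phi_\omega$. By Lemma 3, the whole bracket then dominates $-k(2/p)^k\sum_ih_i$. By (6), the sum over $\mathcal W$, or over any subset of it, dominates $-\eta\sum_ih_i$. Adding $\eta Q$ proves (a).

Each $u_i-1$ vanishes on $\mathbb T^k$, so $\prod_{i>l}u_i\equiv1+\sum_{i>l}(u_i-1)$. Together with $\Gamma_\omega\equiv0$, this gives $G\equiv U+\eta Q$. Let $\lambda_1$ be the radial derivative of $h$ on the unit circle. On $\mathbb T^k$ we then have $G(x)=\kappa$ and $\nabla G(x)=\kappa\lambda x$, where
$$\kappa=1+\eta\,k(k+1)/2,\qquad\lambda=(\lambda_0+\eta k\lambda_1)/\kappa.$$
It follows that $W=E_\lambda G-\kappa E_{\lambda_0}U$ vanishes on $\mathbb T^k$, together with its gradient.

The numbers $|\kappa-1|$ and $|\lambda-\lambda_0|$ are $O(k^2\eta)$. So is $\|G-U\|$, by (6) and Lemma 3. Proposition 1 now bounds $W$ and its Hessian by $2^{O(k)}\eta$, where the implied constant does not depend on $C$. Taylor's theorem at a nearest point of $\mathbb T^k$ gives
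$$|W|\le2^{O(k)}\eta\,\Delta^2\le\tfrac{c_0}4\Delta^2$$
for large $C$. Combining this with (4) proves (b). ∎

### 4.3 The reduction

We need one more lemma, which removes weights. Barceló et al. [1] also add coordinates to remove multiplicities from a clique reduction. Here a single coordinate suffices.

**Lemma 5.** *Let $f$ be a mixture in $\mathbb R^d$ with $n$ components and largest weight $4n$. There is a KDE in $\mathbb R^{d+1}$ on $O(n^2)$ points, repetitions allowed, with the same maximum.*

*Proof.* Write $w_i=m_i+2e^{-t_i^2/2}$, with $m_i=\lceil w_i\rceil-1$ and $t_i>0$. Take $m_i$ copies of $(a_i,0)$ and the two points $(a_i,\pm t_i)$. The resulting KDE is
$$\tilde f(x,y)=e^{-y^2/2}\Big(f(x)+\sum_i2e^{-t_i^2/2}\big(\cosh(t_iy)-1\big)e^{-\|x-a_i\|^2/2}\Big).$$
For all $t\geq0$ and all $y$,
$$2e^{-t^2/2}(\cosh(ty)-1)\le4(e^{y^2/2}-1).$$
Indeed, the left side is at most $e^{t|y|-t^2/2}\le e^{y^2/2}$, which suffices for $|y|\ge1$. For $|y|\le1$, it is at most $y^2$ times its value at $y=1$, hence at most $e^{1/2}y^2\le2y^2$.

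Since $f^*\ge4n$, we get $\tilde f(x,y)\le e^{-y^2/2}f^*+4n(1-e^{-y^2/2})\le f^*$. Finally, $\tilde f(x,0)=f(x)$. ∎

*Proof of Theorem 1.* We first encode the graph. Identify each part with $\{0,\dots,N-1\}$, and let $\mathcal E_{ij}$ be the set of edges between parts $i$ and $j$. Consider the Fejér kernels
$$K_v(\theta)=\Big|\frac1N\sum_{m=0}^{N-1}e^{\mathrm im(\theta-2\pi v/N)}\Big|^2,\qquad0\le v<N.$$
They are nonnegative, have degree less than $N$, sum to 1, and satisfy $K_v(2\pi v/N)=1$.

Let $\psi_v=[3,\chi_v]$, where $\hat\chi_v(\nu)=\hat K_v(\nu)/I_{|\nu|}(3)$. By (2), $\psi_v(\mathbf e(\theta))=K_v(\theta)$. Since $I_\nu(3)\ge1/\nu!$, we have $|\hat\chi_v(\nu)|\le N!$. Define
$$P(x)=\sum_{i<j}\ \sum_{(v,v')\in\mathcal E_{ij}}\psi_v(x_i)\,\psi_{v'}(x_j).$$
At the point of $\mathbb T^k$ with angles $\theta_1,\dots,\theta_k$, suppose each part $j$ independently selects vertex $v$ with probability $K_v(\theta_j)$. Then $P$ is the expected number of edges among the selected vertices. Every deterministic selection arises from some angles. Hence $P^*=\max_{\mathbb T^k}P$ equals $\binom k2$ if there is a multicolored clique, and is at most $\binom k2-1$ otherwise.

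Choose $A=2^{O(k+N\log N)}$ large enough that:

- $P\succeq-A\sum_{i<j}h_ih_j$;
- $E_\lambda P$ and its gradient are bounded by $A$, using Proposition 1;
- $|\hat\chi_v(\nu)|\le A(2/3)^{|\nu|}$ for all $v$ and $\nu$.

Choose $\delta=2^{-O(k+N\log N)}$ with $\delta\le\min\{\eta/A,\ c_0/(8A^2)\}$. By Lemma 4(a), $G+\delta P\succeq0$. Put $\Phi=E_\lambda(G+\delta P)$. Comparing $x$ with a nearest point of $\mathbb T^k$ and using Lemma 4(b),
$$\Phi(x)\le\kappa-\tfrac{c_0}4\Delta(x)^2+\delta P^*+2\delta A\,\Delta(x)\le\kappa+\delta P^*+\frac{4\delta^2A^2}{c_0}.$$
On $\mathbb T^k$ we have $\Phi=\kappa+\delta P$. Therefore
$$\kappa+\delta P^*\le\max\Phi\le\kappa+\delta P^*+\delta/2.\tag{8}$$
Positive and negative instances are thus separated by $\delta/2$.

We now make the measure finite, changing $\Phi$ uniformly by at most $\delta/16$. Let $B$ be a sufficiently large integer of order $k+N\log N$.

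First, delete the words of $\mathcal W$ whose last letter exceeds $S$. Also delete the atoms of index above $S$ from the $u_i$ in (7). The total variation changes by at most $2^{O(k)}\sum_{s>S}c_s$. By Lemma 2(c) and Proposition 1, some $S=O(B^4)$ makes the change in $\Phi$ at most $2^{-B}$. By Lemma 4(a), the measure stays nonnegative.

Second, replace each continuous factor $[R,\rho]$, where $R\in\{3,4\}$, by its $q$-point trapezoidal rule
$$\frac1q\sum_{m=0}^{q-1}\rho(2\pi m/q)\,\phi_{R\,\mathbf e(2\pi m/q)}.$$
This also preserves nonnegativity. To see this, note that by (5) and (7) the measure is a finite sum of mutually singular pieces. Each piece is supported on a product of points of norm at most 2 and at most two circles of radius 3 or 4. Its density is continuous and nonnegative, and the rule only samples that density.

Every density $\rho$ involved has Fourier coefficients $O(A(2/3)^{|\nu|})$. So $\alpha\mapsto\rho(\alpha)e^{R\langle\mathbf e(\alpha),y\rangle}$ is analytic in the strip $|\operatorname{Im}\alpha|\le1/4$, where it is $O(Ae^{5\|y\|})$. For a periodic analytic function bounded by $M$ in this strip, the rule has error $O(Me^{-q/4})$ [16]. The Gaussian factor of the plane absorbs $e^{5\|y\|}$. Summing over all terms, the change in $\Phi$ is at most $2^{O(k)}N^2A^2e^{-q/4}$. This is at most $2^{-B}$ for some $q=O(B)$.

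At most $|\mathcal H|\,S$ words of $\mathcal W$ remain, and each contributes $O(kS+k^2q^2)$ atoms. The other terms contribute $|\mathcal H|+O(k^2q^2)$ atoms. The total is $2^{O(k)}N^{O(1)}$. By (1), we have a mixture with this many components. Its centers and weights, and also $\kappa$, can be computed to $O(B)$ bits in time $2^{O(k)}N^{O(1)}$. We round them and discard components whose rounded weight is not positive.

Finally, rescale the weights and apply Lemma 5. Round the new coordinates, perturbing repeated points to make them distinct. Each Gaussian bump is 1-Lipschitz in its center, so $O(B)$ bits keep all rounding errors negligible compared with the gap in (8). Let $\tau$ be a rational approximation of $\kappa+\delta\binom k2-\delta/4$, rescaled by the same factor as the weights. The relative gap on either side of $\tau$ is $\Omega(\delta)$, which gives $b=O(k+N\log N)$. ∎

**Corollary 1.** *The following hold for Mode, even when restricted to KDEs.*

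1. *It is W[1]-hard parameterized by $d$. Under ETH it cannot be solved in time $g(d)L^{o(d)}$ for any computable $g$.*
2. *Let $b(n)$ be nondecreasing and computable in time $n^{O(1)}$, with $\log_2n\le b(n)\le n$ and $b(2n)\le2b(n)$. Under ETH, instances with at most $n$ points, length $n^{O(1)}$ and precision $b(n)$ cannot be solved in time $b(n)^{o(\log n)}$.*

*In particular, ETH excludes time $L^{o(\log L)}$. Under randomized ETH, the running-time bounds also hold for randomized algorithms.*

*Proof.* One call to Mode with precision $b+2$, followed by an evaluation of $f$, distinguishes the two cases of Theorem 1. This proves the first item.

For the second, consider a graph with $m$ vertices to be 3-colored. Put $k=\lfloor c\log_2 n\rfloor$ and $N=\lfloor b(n)^c\rfloor$ for a small constant $c>0$. Let $n$ be the least power of two for which $k\ge2$ and $3^{\lceil m/k\rceil}\le N$. Minimality and the condition on $b(2n)$ give $\log n\cdot\log b(n)=O(m)$. In particular, $n=2^{o(m)}$.

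Split the vertices into $k$ groups of size at most $\lceil m/k\rceil$. Let part $j$ consist of the proper colorings of group $j$, padded to size $N$ with isolated vertices, and join compatible colorings. A multicolored clique is then a proper 3-coloring.

For small $c$ and large $m$, Theorem 1 produces at most $n$ points in time $n^{O(1)}$, and the precision needed is at most $b(n)$. An algorithm running in time $b(n)^{o(\log n)}$ would therefore decide 3-colorability in time $2^{o(m)}$. ∎

## 5 Matching Algorithms

**Theorem 2.** *Mode can be solved deterministically in time $(n+b)^{O(\log n)}L^{O(1)}$. It can be solved with probability at least $2/3$ in time $(b+\log n)^{O(\log n)}L^{O(1)}$.*

The algorithm first finds a point within a small constant distance of a global maximizer. Near that point, mean shift contracts in all but $O(\log n)$ directions. We eliminate the contracting directions, as in the classical Lyapunov–Schmidt reduction. The remaining problem is solved by Taylor approximation and polynomial inequalities, the method used in low dimension by [8].

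Scale the weights so that the largest is 1. Then $1\le f^*\le n$. Fix a global maximizer $x^*$, and define
$$p_x(i)=\frac{w_ie^{-\|x-a_i\|^2/2}}{f(x)},\qquad M(x)=\sum_ip_x(i)\,a_i=x+\nabla\ln f(x).$$
The map $M$ is mean shift, and $M(x^*)=x^*$. Its Jacobian $J(x)$ is the covariance matrix of the centers under $p_x$. Since $w_i\le f^*$, we have $\|a_i-x^*\|^2\le2\ln(1/p_{x^*}(i))$. Averaging gives
$$\operatorname{tr}J(x^*)=\sum_ip_{x^*}(i)\|a_i-x^*\|^2\le2\ln n.\tag{9}$$

**Lemma 6.** *Fix a constant $r>0$. A list containing a point within distance $r$ of $x^*$ can be computed deterministically in time $n^{O(\log n)}L^{O(1)}$. It can be computed with probability at least $2/3$ in time $(2+\log n)^{O(\log n)}L^{O(1)}$.*

*Proof.* The first claim is Maurey's sampling argument [11]. Let $T=\lceil4r^{-2}\ln n\rceil+1$, and let $\mathsf P$ be the law of $T$ independent indices drawn from $p_{x^*}$. Let $y_t$ be the average of the first $t$ selected centers. By (9),
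$$\mathbb E_{\mathsf P}\|y_t-x^*\|^2\le(2\ln n)/t.$$
So the event $\mathcal A=\{\|y_T-x^*\|\le r\}$ has $\mathsf P(\mathcal A)\ge1/2$. It suffices to list all $n^T$ averages.

For the second claim, let $\mathsf Q$ be the law of the following process. The first index is uniform, and index $t+1$ is drawn from $p_{y_t}$. Since $M(x^*)=x^*$,
$$\mathrm{KL}(p_{x^*}\,\|\,p_y)=\tfrac12\|y-x^*\|^2+\ln\frac{f(y)}{f^*}\le\tfrac12\|y-x^*\|^2.$$
The chain rule gives
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\ln n+\sum_{t<T}\frac{\ln n}t\le(2+\ln T)\ln n.$$
By data processing, $\mathsf P(\mathcal A)\ln(1/\mathsf Q(\mathcal A))\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)+\ln2$. Hence $\mathsf Q(\mathcal A)\ge T^{-O(\log n)}$. We run the process $T^{O(\log n)}$ times and list the final averages. Sampling with polynomially many bits changes the success probability of a run by less than half. ∎

We regard $f$ as an entire function on $\mathbb C^d$. Global maximality controls it on a complex ball whose radius does not depend on $n$ or $d$.

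**Lemma 7.** *There is an absolute constant $r_0>0$ such that, on $\mathcal B=\{z\in\mathbb C^d:\|z-x^*\|\le r_0\}$, we have $0<|f(z)|\le2f^*$ and $\|J(z)-J(x^*)\|\le1/10$ in operator norm.*

*Proof.* For real $x,y$ with $\|y\|\le1$,
$$|f(x+\mathrm iy)|\le e^{\|y\|^2/2}f(x)\le2f^*.$$
The Schwarz lemma on complex lines through $x^*$ gives $|f(z)/f^*-1|\le3\|z-x^*\|$ for $\|z-x^*\|\le1$. So $\ln(f/f^*)$ is holomorphic and bounded by 1 within distance $1/6$ of $x^*$. Within distance $1/12$, Cauchy's estimate bounds its third derivative along any three unit vectors by $36^3$. Since $J=I+\nabla^2\ln f$, we may take $r_0=1/(10\cdot36^3)$. ∎

*Proof of Theorem 2.* Put $r=r_0/10$, and suppose first that we have a real point $y$ with $\|y-x^*\|\le r$.

By (9), Lemma 7 and Weyl's inequality, $J(y)$ has at most $20\ln n$ eigenvalues above $1/5$. Diagonalize it numerically and keep the eigenvectors whose computed eigenvalues exceed $1/4$. After rounding and a slight shrinking, this gives a rational $d\times m$ matrix $V$ with
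$$m\le20\ln n,\qquad\|V\|\le1,\qquad\|(I-VV^{\top})J(y)\|\le3/10.$$
For $\xi\in\mathbb C^m$, define
$$F_\xi(z)=V\xi+(I-VV^{\top})M(z).$$
By Lemma 7, the Jacobian of $F_\xi$ has norm at most $3/10+2/10=1/2$ on $\mathcal B$. For $\xi^*=V^{\top}x^*$, we have $F_{\xi^*}(x^*)=x^*$.

Consequently, whenever $\|\xi-\xi^*\|\le5r$, the map $F_\xi$ is a contraction of $\mathcal B$ into itself. Its fixed point $z(\xi)$ is a uniform limit of iterates started at $y$. Thus $z(\xi)$ is holomorphic in $\xi$, it is real for real $\xi$, and $z(\xi^*)=x^*$. If $m=0$, this iteration already computes $x^*$, so assume $m\ge1$.

Since $\|V^{\top}y-\xi^*\|\le r$, the function
$$g(\zeta)=f\big(z(V^{\top}y+4r\zeta)\big)$$
is holomorphic and bounded by $2f^*$ on the unit ball of $\mathbb C^m$. It takes the value $f^*$ at a real point of norm at most $1/4$. At real points of norm at most $1/3$, we can evaluate it to $B$ bits in time $(L+B)^{O(1)}$ by iterating $F_\xi$. The exact iterates stay within $6r$ of $x^*$, and the contraction damps rounding errors.

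By Cauchy's estimate on complex lines, the homogeneous part of $g$ of degree $j$ is at most $2f^*\|\zeta\|^j$ in absolute value. The Taylor polynomial of degree $D=b+4$ therefore has error at most $3^{-D}f^*$ for $\|\zeta\|\le1/3$. It has at most $(D+1)^m$ coefficients.

We approximate these coefficients by divided differences with a small step $\epsilon$. For a multi-index $\beta$, the divided difference equals
$$\frac1{(2\pi \mathrm i)^m}\oint g(\zeta)\prod_{j=1}^m\prod_{l=0}^{\beta_j}(\zeta_j-l\epsilon)^{-1}\,d\zeta,$$
where the integral is over $|\zeta_1|=\dots=|\zeta_m|=1/(2m)$. At $\epsilon=0$ this is the Taylor coefficient. For $\epsilon\le1/(4mD)$, it differs from that coefficient by at most $\epsilon f^*(4m)^{O(D+m)}$. So a step and evaluations with polynomially many bits suffice. In time $D^{O(m)}L^{O(1)}$ we obtain a rational polynomial that is within $2^{-b-4}f^*$ of $g$ for $\|\zeta\|\le1/3$.

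Renegar [13] showed that feasibility of $s$ polynomial inequalities of degree $D$ in $m$ real variables can be decided in time $(sD)^{O(m)}$ times a polynomial in the bit length. We use this to bisect first on the value of our polynomial over $\|\zeta\|\le1/4$, and then on the coordinates of a point achieving that value. This needs $O(m)$ inequalities. It yields a rational $\zeta$ with $\|\zeta\|\le1/3$ and $g(\zeta)\ge(1-2^{-b-2})f^*$. Since $f$ is $n$-Lipschitz, rounding the corresponding fixed point gives a rational $x$ with $f(x)\ge(1-2^{-b-1})f^*$. The time used is $(b+\log n)^{O(\log n)}L^{O(1)}$.

Now run this procedure from every point on the list of Lemma 6. Abandon any run that fails or exceeds the time bound. Evaluate $f$ at the outputs to additive error $2^{-b-2}$, and return the best one. Since $f^*\ge1$, the returned point has height at least $(1-2^{-b})f^*$. ∎

**Corollary 2.** *Mode can be solved in time $L^{O(\log L)}$, and under ETH this exponent is optimal up to a constant factor. It is not NP-hard unless every problem in NP has a quasi-polynomial-time algorithm.*

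## 6 Further Complexity Results

Polyanskiy and Sellke [12] compute the NPMLE to high precision for generic data on the line. Gupta and Mukherjee [6] give certified algorithms in higher dimension. The next theorem limits worst-case guarantees for weighted data.

**Theorem 3.** *Mixture Likelihood is W[1]-hard parameterized by $d$, under Turing reductions. Under ETH it cannot be solved in time $L^{o(\log L)}$.*

*Proof.* By Corollary 1 and its proof, it suffices to approximate $\ln f^*$ for a KDE in polynomial time, using calls to Mixture Likelihood on the same points. We use the optimality condition for the NPMLE [9], in the form of the entropy duality of [2].

Let $K\subseteq[0,1]^n$ be the closed convex hull of the vectors $(e^{-\|x-a_i\|^2/2})_{i\le n}$. Then
$$\mathcal L(\alpha)=\max_{v\in K}\sum_i\alpha_i\ln v_i,\qquad f^*=\max_{v\in K}\sum_iv_i.$$
Put $\Psi(\alpha)=\mathcal L(\alpha)-\sum_i\alpha_i\ln\alpha_i$, omitting terms with $\alpha_i=0$. The identity $\ln\sum_iv_i=\max_\alpha\sum_i\alpha_i\ln(v_i/\alpha_i)$ gives
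$$\ln f^*=\max_\alpha\Psi(\alpha).$$

We claim that $\Psi$ is concave. For every positive vector $w$, Jensen's inequality gives$$\Psi(\alpha)\le\ln\max_{v\in K}\langle w,v\rangle-\sum_i\alpha_i\ln w_i.\tag{10}$$
Let $v^\alpha$ attain $\mathcal L(\alpha)$. First-order optimality says that $\sum_{\alpha_i>0}\alpha_iv_i/v_i^\alpha\le1$ for all $v\in K$. Take $w_i=\alpha_i/v_i^\alpha$ on the support of $\alpha$, and let the other $w_i$ tend to 0. The right side of (10) then tends to $\Psi(\alpha)$. Thus $\Psi$ is an infimum of affine functions, so it is concave and upper semicontinuous.

Put $R=\max_i\|a_i-a_1\|^2$, so that $-R\le\Psi\le\ln n$. After eliminating one coordinate of the probability vector $\alpha$, the set
$$\{(\alpha,t):-R-1\le t\le\Psi(\alpha)\}$$
is a convex body with explicit inner and outer balls of polynomial bit length. Mixture Likelihood supplies a weak membership oracle for it. For such a body, the maximum of a linear function can be approximated to within $2^{-b}$ in oracle-polynomial time [5, Section 4.3]. Maximizing $t$ gives $\ln f^*$. ∎

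## 7 Final Remarks

Table 1 collects the bounds for Mode. They show that the problem becomes steadily harder as more bits are requested, while remaining quasi-polynomial.

| Setting | Upper bound | Running time excluded |
|---|---|---|
| $b=n$ | $n^{O(\log n)}$, deterministic (Thm. 2) | $n^{o(\log n)}$, under ETH (Cor. 1) |
| $\log_2n\le b\le n$ | $b^{O(\log n)}$, randomized (Thm. 2) | $b^{o(\log n)}$, under randomized ETH (Cor. 1) |
| Parameter $d$, for KDEs | $(b+\log(dn))^{O(d)}$ [8] | $g(d)L^{O(1)}$, unless FPT = W[1]; $g(d)L^{o(d)}$, under ETH (Cor. 1) |

*Table 1. The complexity of Mode. Upper bounds omit factors polynomial in $L$.*

Three questions remain open.

- Our lower bound requires $b\ge\log_2n$. For constant relative error, Theorem 2 gives time $n^{O(\log\log n)}$, and we do not know whether that is optimal.
- Theorem 3 uses frequencies written in binary. Does it hold when every observation has the same weight?
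- Both proofs rely on the fact that a Gaussian bump is a fixed radial function times the exponential of a linear form. What is the complexity at exponentially small error for the logistic and sigmoid kernels of [10]?
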